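\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumitem,hyperref}
\usepackage[algoruled,lined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CW}{\mathcal W}
\newcommand{\CK}{\mathcal K}
\newcommand{\CP}{\mathcal P}
\newcommand{\CF}{\mathcal F}
\newcommand{\CO}{\mathcal O}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}

\title{Unbiased Identification of Multilayer Neural Networks\\ from Three Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification of feedforward networks with unknown smooth activation functions from point queries. For two hidden layers of widths $m_0\ge m_1$, Fornasier, Klock and Rauchensteiner approximate the span $\CW$ of the tensors of entangled weights from at least $m_0+m_1$ Hessians, with an error term that does not vanish as the data improve. We remove this term. If each hidden layer is at least twelve times as wide as the next, the Hessians at three random points determine all entangled weights, and the layer of each, at any depth. Thirteen Hessians suffice for the ratio eight, and $\CO(m_1)$ for any ratio above seven. The algorithm is direct linear algebra, it is Lipschitz stable, and it needs neither incoherent weights nor an initial guess. It applies to all nonconstant bounded analytic activations, and for $\tanh$ networks it yields every parameter. Two Hessians are not enough when $m_1\ge3$, and the number of queries behind three is optimal up to a factor $3/2+o(1)$ among nonadaptive methods. For two sigmoidal hidden layers with generic weights, a second, adaptive algorithm removes the error term for all $m_1$ up to about $m_0^2/8$.
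\end{abstract}

\tableofcontents

\section{Introduction}

A neural network is specified by its weights, but it is observed through its values. For deep sigmoidal networks the values determine generic weights up to symmetries \cite{Fe,VB}. The proofs use the complex singularities of the network and give no procedure for finitely many samples. This paper asks for such a procedure. It should use few queries and polynomially many operations, and its error should tend to zero with the error in the data.

These goals have been reached for some special activations. Daniely and Granot \cite{DG} extract ReLU networks with two hidden layers under general position assumptions. Tang, Chen, Ding and Fang \cite{TCDF} recover networks of depth $L$ on $\R^d$ with nonincreasing widths, an even monomial activation, no biases and nonnegative upper weights, from $d^{L^2+\CO(L)}$ queries at fixed accuracy and conditioning. Asselineau, Derbez, Fouque and Minaud \cite{ADFM} describe extraction attacks for activations that are nearly linear outside a narrow region. For $\tanh$ networks with $P$ parameters, Grohs and Tr\"odler \cite{GT} prove that $2P+1$ generic samples determine regular networks stably, and that descent methods converge from a sufficiently good initial guess.

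For general smooth activations, the closest results are those of Fornasier, Klock and Rauchensteiner \cite{FKR} and their extension to greater depth \cite{FFKR}. Both carry a systematic error, which we recall below. To our knowledge, the algorithms given here are the first efficient ones for this setting whose error provably tends to zero.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $M^\dagger$ for the pseudoinverse, and $P_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$. The rows of $M$ with indices in $I$ form $M_I$. For matrices with nonzero columns $\hat v_i$ and $v_i$ we set
\[
\dist(\hat V,V)=\min_{\pi}\max_i\min_{\pm}\Bigl\|\frac{\hat v_i}{\|\hat v_i\|}\pm\frac{v_{\pi(i)}}{\|v_{\pi(i)}\|}\Bigr\|,
\]
where $\pi$ runs over permutations. We count real arithmetic operations, and charge $\CO(n^3)$ for an $n\times n$ eigendecomposition.

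``Almost every'' (a.e.) refers to Lebesgue measure. A finite family of functions is \emph{essentially independent} if each nontrivial linear combination is nonzero a.e. A map is \emph{nonsingular} if preimages of null sets are null. A $C^1$ map whose differential is surjective a.e.\ is nonsingular, since near each such point it is a projection in suitable coordinates. Compositions and Cartesian products of nonsingular maps are nonsingular.

\subsection{From shallow networks to entangled weights}

\subsubsection{One hidden layer}

The Hessians of $f(x)=\sum_i g_i(a_i^Tx)$ all lie in the span of the matrices $a_i\otimes a_i=a_ia_i^T$. One can estimate this span and then search it for rank-one matrices \cite{FVD,FKMR}. If the $a_i$ form a basis, they are also the eigenvectors of $\nabla^2f(x_2)\nabla^2f(x_1)^{-1}$, provided this matrix exists and has simple spectrum. This is the simultaneous diagonalization method usually attributed to Jennrich, see \cite{LRA}.

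\subsubsection{Two hidden layers and the bias of the Hessian span}

Let $f(x)=1^Th(B^Tg(A^Tx))$, with $A=(a_1|\dots|a_{m_0})$, $B=(b_1|\dots|b_{m_1})$ and $m_1\le m_0$. The paper \cite{FKR} introduces the entangled weights $v_l=A\diag(g'(0))b_l$ and the space
\[
\CW=\operatorname{span}\{a_1\otimes a_1,\dots,a_{m_0}\otimes a_{m_0},\,v_1\otimes v_1,\dots,v_{m_1}\otimes v_{m_1}\}.
\]
It estimates $\CW$ by principal component analysis of finite difference Hessians with step $\epsilon$, taken at samples of a random vector $X$. For small $\epsilon$, its main result \cite[Theorem 4]{FKR} bounds the error with high probability by a multiple of
\begin{equation}\label{eq:old}
\alpha^{-1/2}\Bigl(\epsilon\, m_1m_0^{3/2}+\|A\|^2\|B\|^2\|X\|_{\psi_2}\sqrt{m_1\log(m_0+1)}\Bigr).
\end{equation}
Here $\alpha>0$ is an assumed lower bound for the $(m_0+m_1)$-th eigenvalue of the second moment of the Hessian. The second term of \eqref{eq:old} depends neither on $\epsilon$ nor on the number of samples. It arises because the entangled weights move with the sampling point, so the Hessians do not lie in $\CW$. Concentrating $X$ also decreases $\alpha$.

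The method needs at least $m_0+m_1$ Hessians, hence order $m_0^3$ queries. Extracting the individual weights adds an error that depends on their coherence \cite[Theorem 8]{FKR}, and their attribution to the layers is heuristic. The extension \cite{FFKR} rests on the same approximation.

\subsubsection{The networks considered here}

\begin{dfn}\label{def:f}
Let $L\ge2$, $W_0\in\R^{m_0\times m_0}$, and $W_\ell\in\R^{m_{\ell-1}\times m_\ell}$ with $m_\ell\le m_{\ell-1}$ for $1\le\ell<L$. Let $g_\ell=(g_{\ell,1},\dots,g_{\ell,m_\ell})$, $0\le\ell<L$, consist of $C^3$ functions on $\R$, applied coordinatewise. Put
\[
F_{L-1}(y)=1^Tg_{L-1}(y),\qquad F_\ell(y)=F_{\ell+1}(W_{\ell+1}^Tg_\ell(y)),\qquad f(x)=F_0(W_0^Tx).
\]
We write $f\in\CF(m_0,\dots,m_{L-1})$ if
\begin{enumerate}[label=(A\arabic*)]
\item $W_0$ is invertible, and any $m_\ell$ rows of $W_\ell$ are linearly independent for $\ell\ge1$;
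\item for each activation $g$, the functions $1,\ g',\ g'',\ g'g'',\ (g'')^2$ are essentially independent;
\item $\nabla^2F_\ell$ is invertible a.e.\ for $1\le\ell\le L-2$.
\end{enumerate}
\end{dfn}

Biases and output weights are absorbed in the activations. The widths are known to the algorithms, and the activations are not. Condition (A1) holds for a.e.\ choice of weights. Condition (A3) is empty for $L=2$, and its analogue for $\ell=L-1$ follows from (A2). The softplus function satisfies (A2), because its five functions are polynomials in $g'$ of degrees $0,\dots,4$. For bounded analytic activations nothing needs to be checked, as we prove in the Appendix.

\begin{lem}\label{lem:analytic}
Assume (A1) and $m_{\ell-1}\ge2m_\ell$ for $1\le\ell<L$. If all activations are nonconstant, bounded and real analytic on $\R$, then (A2) and (A3) hold, and $\nabla^2F_0$ is invertible a.e.\ as well.
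\end{lem}

The preactivations are $Y_0(x)=W_0^Tx$ and $Y_{\ell+1}(x)=W_{\ell+1}^Tg_\ell(Y_\ell(x))$. Following \cite{FKR,FFKR}, the \emph{entangled weights} at $x$ are the columns of
\[
V_0(x)=W_0,\qquad V_{\ell+1}(x)=V_\ell(x)\diag\bigl(g_\ell'(Y_\ell(x))\bigr)W_{\ell+1}.
\]
An unknown activation can absorb any rescaling of the incoming or outgoing weights of its neuron. Up to this ambiguity, the directions of the entangled weights at one generic point determine all weight matrices, since $V_\ell^\dagger V_{\ell+1}$ is $W_{\ell+1}$ with rescaled rows.

\section{Exact recovery of entangled weights from few Hessians}\label{sec:main}

Consider one layer, and write $F=F_\ell$, $\Phi=F_{\ell+1}$, $g=g_\ell$, $B=W_{\ell+1}$, $n=m_\ell$, $r=m_{\ell+1}$. With $u(y)=B^Tg(y)$ and $\psi=B\nabla\Phi$, the chain rule gives
\begin{equation}\label{eq:chain}
\nabla F(y)=GB\nabla\Phi(u),\qquad \nabla^2F(y)=D+GBTB^TG,
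\end{equation}
where
\[
G=\diag(g_i'(y_i)),\qquad D=\diag\bigl(g_i''(y_i)\psi_i(u)\bigr),\qquad T=\nabla^2\Phi(u).
\]
This decomposition is the starting point of \cite{FKR}. Hessians at $N$ points, seen in an unknown basis $A$, thus have the form
\begin{equation}\label{eq:model}
H_j=AD_jA^T+R_j,\qquad R_j=AG_jB\,T_j\,B^TG_jA^T,\qquad j\in[N].
\end{equation}
We shall compute each $R_j$ exactly, with no need for the $G_j$ to be close to one another. The tool is the skew-symmetric matrix
\[
\CK_{jkk'}=\begin{pmatrix}0&H_{k'}&-H_k\\-H_{k'}&0&H_j\\H_k&-H_j&0\end{pmatrix}.
\]
This is the Koszul form of Strassen's commutator equations \cite{St}. Commutators and Koszul flattenings have been used to decompose tensors into rank-one terms \cite{OO,Ko,KMW}, and the idea of reading components from their kernels and ranges comes from that literature. Here the jointly diagonal parts alone would give a kernel of dimension $n$. The remainders cut it down to dimension $n-6r$, and what is left reveals their ranges.

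Once $A$ and the $R_j$ are known, a diagonal map carries the range of each $R_j$ onto that of $R_1$. This produces the Hessians $T_j$ of the remaining network in a common basis, up to scalars. The step can therefore be repeated without new queries.

Let $N$ be odd, and let $\CP_j$ be the partition of $[N]\setminus\{j\}$ into $(N-1)/2$ successive pairs.

\begin{algorithm}[ht]
\KwIn{Symmetric matrices $H_1,\dots,H_N$ and widths $m_0,\dots,m_{L-1}$}
Set $U=\Id$\;
\For{$\ell=0,\dots,L-2$, with $n=m_\ell$, $r=m_{\ell+1}$, and each step done for all $j\in[N]$}{
(1) For $(k,k')\in\CP_j$, let $\Pi_{jkk'}$ project orthogonally onto the $n-6r$ lowest eigenvectors of $\CK_{jkk'}^T\CK_{jkk'}$\;
(2) Let $\Omega_j$ be the sum over $\CP_j$ of the $(2,2)$ and $(3,3)$ blocks of $\Pi_{jkk'}$. Let $Q_j\in\R^{n\times r}$ hold its $r$ lowest orthonormal eigenvectors\;
(3) Let $X_j$ be the $(3,2)$ block of $(\CK_{jkk'}+\Pi_{jkk'})^{-1}$ for the first pair in $\CP_j$. Let $\hat R_j$ be the symmetric part of $Q_j(Q_j^TX_jQ_j)^{-1}Q_j^T$\;
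(4) Let $\hat A$ hold unit eigenvectors of $(H_2-\hat R_2)(H_1-\hat R_1)^{-1}$, and set $\hat V_\ell=U\hat A$\;
(5) Set $S_j=\hat A\diag(\omega)\hat A^{-1}$, where the unit vector $\omega$ minimizes $\|(\Id-Q_1Q_1^T)\hat A\diag(\omega)\hat A^{-1}Q_j\|_F$\;
(6) Replace $H_j$ by $Q_1^TS_j\hat R_jS_j^TQ_1$, and replace $U$ (once) by $UQ_1$\;
}
Let $\hat A$ hold unit eigenvectors of $H_2H_1^{-1}$, and set $\hat V_{L-1}=U\hat A$\;
\KwOut{$\hat V_0,\dots,\hat V_{L-1}$}
\caption{Separating the layers}\label{alg}
\end{algorithm}

In step (5), $\omega$ is a lowest eigenvector of the entrywise product
\[
\Theta_j=\bigl(\hat A^T(\Id-Q_1Q_1^T)\hat A\bigr)\circ\bigl(\hat A^{-1}Q_jQ_j^T\hat A^{-T}\bigr).
\]
The algorithm thus costs $\CO(N^2m_0^3)$ operations when the widths decay geometrically. Define
\[
N(n,r)=\begin{cases}3,&n\ge12r,\\ 3+2\bigl\lceil \frac{5r}{n-7r}\bigr\rceil,&7r<n<12r.\end{cases}
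\]
In particular $N(n,r)\le13$ for $n\ge8r$, and $N(n,r)\le10r+3$ always.

\begin{thm}\label{thm:main}
Let $f\in\CF(m_0,\dots,m_{L-1})$ with $m_{\ell-1}>7m_\ell$ for $1\le\ell<L$, and let $N=\max_\ell N(m_{\ell-1},m_\ell)$. For a.e.\ $(x_1,\dots,x_N)$ there is $K<\infty$ with the following property. If Algorithm \ref{alg} receives symmetric matrices with $\max_j\|H_j-\nabla^2f(x_j)\|_F\le\delta\le1/K$, then
\begin{equation}\label{eq:main}
\dist\bigl(\hat V_\ell,V_\ell(x_1)\bigr)\le K\delta,\qquad \ell=0,\dots,L-1.
\end{equation}
Exact Hessians give exact recovery. From $N(m_0+1)(m_0+2)/2$ nonadaptive values of $f$, each with error at most $\eta$, finite differences of step $\epsilon\le1$ achieve
\begin{equation}\label{eq:fd}
\delta=m_0\bigl(\Lambda\epsilon+4\eta/\epsilon^2\bigr),
\end{equation}
where $\Lambda$ bounds the third partial derivatives of $f$ within distance $2$ of the points $x_j$.
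\end{thm}

The points may be drawn independently from any distribution with a density, for instance in an arbitrarily small ball. One can take
\begin{equation}\label{eq:K}
K=(m_0N\kappa)^{cL},
\end{equation}
where $c$ is an absolute constant and $\kappa\ge2$ measures the conditioning of the run on exact Hessians. Precisely, $\kappa$ bounds the norms of all matrices and inverses occurring in that run, the reciprocals of the nonzero eigenvalues of $\CK_{jkk'}^T\CK_{jkk'}$, $\Omega_j$ and $\Theta_j$, and the reciprocal eigenvalue gaps of the matrices whose eigenvectors form $\hat A$. We prove that $\kappa$ is finite. As with $\alpha$ in \eqref{eq:old}, its size is left implicit.

\begin{rem}
The weight recovery guarantees of \cite{FKR} also need a narrow second layer. Their frame parameter satisfies $\nu\ge m_1/m_0$, by taking a trace. Hence \cite[Theorem 13]{FKR}, which needs $13\nu<1/4$, requires $m_0>52m_1$. The bound in \cite[Theorem 8]{FKR} is at least $\sqrt8(\sqrt\nu+\nu)\sqrt{1-1/m_0}$. For $13\le m_0\le7m_1$ this exceeds the trivial bound $\sqrt2$. The estimate \eqref{eq:old} itself is stated for all $m_1\le m_0$, a range we treat in Section \ref{sec:wide}. Our conditions (A1) and (A2) replace the frame and moment conditions of \cite{FKR}; they are not consequences of them.
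\end{rem}

\begin{rem}
Suppose that $W_0\in\R^{d\times m_0}$ has rank $m_0<d$ and the activations are as in Lemma \ref{lem:analytic}. For generic $S\in\R^{d\times m_0}$, Theorem \ref{thm:main} applies to $z\mapsto f(Sz)$ and gives the column directions of $S^TV_\ell(Sz_1)$. With $H=\nabla^2f(Sz_1)$ we have $HS(S^THS)^{-1}S^TW_0=W_0$, which lifts them to $\R^d$. Estimating $HS$ takes $\CO(dm_0)$ further queries.
\end{rem}

\subsection{Finite difference Hessians}

We use the same differences as \cite{FKR},
\[
\epsilon^{-2}\bigl(f(x+\epsilon e_i+\epsilon e_k)-f(x+\epsilon e_i)-f(x+\epsilon e_k)+f(x)\bigr),\qquad i,k\in[m_0].
\]
They involve $(m_0+1)(m_0+2)/2$ points. Each is the mean of $\partial_i\partial_kf(x+se_i+te_k)$ over $(s,t)\in[0,\epsilon]^2$, so it differs from $\partial_i\partial_kf(x)$ by at most $\Lambda\epsilon$. Noise adds at most $4\eta/\epsilon^2$. This proves \eqref{eq:fd}. The same values give $\nabla f(x)$ with error $\CO(\epsilon+\eta/\epsilon)$.

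\subsection{Separating one layer}

For distinct $j,k,k'$ let $Z_{jkk'}\in\R^{n\times6r}$ consist of the six blocks $D_aG_bB$ with $a,b\in\{j,k,k'\}$, $a\ne b$. We use the following conditions, for all $j\in[N]$.
\begin{enumerate}[label=(C\arabic*)]
\item $D_j$, $G_j$ and $T_j$ are invertible.
\item $Z_{jkk'}$ has rank $6r$ for all $(k,k')\in\CP_j$.
\item $\bigcap_{(k,k')\in\CP_j}\bigl(D_k^{-1}\ran Z_{jkk'}\cap D_{k'}^{-1}\ran Z_{jkk'}\bigr)=\ran(G_jB)$.
\item The diagonal entries of $D_2D_1^{-1}$ are distinct.
\end{enumerate}
The inclusion $\supset$ in (C3) always holds. The conditions are unchanged if each pair $(D_j,T_j)$ is multiplied by a nonzero scalar.

\begin{lem}\label{lem:layer}
Let the $H_j$ be as in \eqref{eq:model}, where $A$ is invertible and any $r$ rows of $B$ are independent. Under (C1)--(C4), steps (1)--(6) are well defined, and
\begin{enumerate}[label=(\alph*)]
\item $\dim\ker\CK_{jkk'}=n-6r$ and $\ran Q_j=\ker\Omega_j=\ran(AG_jB)$;
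\item $\hat R_j=R_j$ and $\dist(\hat A,A)=0$;
\item $\dim\ker\Theta_j=1$, and the new matrices are $c_j^2A'T_jA'^T$, where $c_j\ne0$ and $A'=Q_1^TAG_1B$ is invertible.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Fix a triple, label it $(1,2,3)$, and drop the subscripts of $\CK,\Pi,Z$. Suppose that $\CK p=w$, with $p=(p_1,p_2,p_3)$ and $w=(w_1,w_2,w_3)$. Multiply block row $a$ by $D_aA^{-1}$ and sum over $a$. Diagonal matrices commute, so the terms coming from the $AD_bA^T$ cancel. We obtain
\begin{equation}\label{eq:key}
\sum_{\{a,b,c\}=\{1,2,3\}}\pm\,D_aG_bB\,\bigl(T_bB^TG_bA^Tp_c\bigr)=\sum_{a=1}^3D_aA^{-1}w_a,
\end{equation}
where the term $(a,b,c)=(2,1,3)$ has the sign $+$. Each block of $Z$ occurs once on the left.

If $w=0$, then (C1) and (C2) give $B^TG_bA^Tp_c=0$ for all $b\ne c$. Thus $R_bp_c=0$, and $\CK p=0$ reduces to $D_bA^Tp_c=D_cA^Tp_b$. With $z=D_1^{-1}A^Tp_1$ this means $A^Tp_c=D_cz$, and the preceding six equations become $Z^Tz=0$. Conversely, every such $p$ is in the kernel. Hence
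\begin{equation}\label{eq:ker}
\ker\CK=\bigl\{(A^{-T}D_1z,\,A^{-T}D_2z,\,A^{-T}D_3z):Z^Tz=0\bigr\}.
\end{equation}
This space has dimension $n-6r$, so $\Pi$ is the projection onto it. The $(a,a)$ block of $\Pi$ is positive semidefinite. Its kernel consists of the vectors orthogonal to all $a$-th components in \eqref{eq:ker}, so it equals $AD_a^{-1}\ran Z$. The kernel of $\Omega_j$ is the intersection of the kernels of its summands, and (C3) gives (a).

(b) Keep the labels, and let $v=AG_1B\xi$ and $w=(0,v,0)$. By \eqref{eq:ker}, $\Pi w=0$. Since $\CK$ is skew-symmetric, $\CK+\Pi$ is invertible and $p=(\CK+\Pi)^{-1}w$ solves $\CK p=w$. The right side of \eqref{eq:key} is now $D_2G_1B\xi$. By (C2), $T_1B^TG_1A^Tp_3=\xi$, that is, $R_1p_3=v$.

In the original labels we have shown $R_jX_jQ_j=Q_j$. Writing $R_j=Q_j\Sigma Q_j^T$ gives $\Sigma\,Q_j^TX_jQ_j=\Id$, so $\hat R_j=R_j$. The matrix in step (4) is therefore $AD_2D_1^{-1}A^{-1}$, and (C4) gives $\dist(\hat A,A)=0$.

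(c) As $\omega$ varies in $\R^n$, $\hat A\diag(\omega)\hat A^{-1}$ runs through the matrices $AEA^{-1}$ with $E$ diagonal. The objective in step (5) vanishes exactly when $G_1^{-1}EG_jB=BX$ for some $X\in\R^{r\times r}$. In that case row $i$ of $B$ is a left eigenvector of $X$ with eigenvalue $(G_1^{-1}EG_j)_{ii}$. The first $r$ rows form a basis, and every other row has only nonzero coordinates in this basis. So all these eigenvalues coincide. The solutions are thus the multiples of $E=G_1G_j^{-1}$, and $S_j=c_jAG_1G_j^{-1}A^{-1}$ with $c_j\neq0$. Substituting in step (6) gives $c_j^2A'T_jA'^T$. The matrix $A'$ is invertible by (a).
\end{proof}

\subsection{The rank conditions hold at almost all points}

The matrices $D_j$ and $G_j$ are not free parameters. They come from one fixed network, and each entry of $D_j$ depends on all coordinates of the sampling point through $u$. We handle this by reserving $r$ coordinates to control $u$. For $|I|\le n-r$, the map
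\begin{equation}\label{eq:free}
y\mapsto(u(y),y_I)\quad\text{is nonsingular.}
\end{equation}
Indeed, the rows of $B$ outside $I$ have rank $r$, and $g_i'\ne0$ a.e.\ by (A2). For statements that hold a.e., we may therefore treat $u$ and $y_I$ as independent variables.

Let $\varphi_{i,1},\dots,\varphi_{i,5}$ be the five functions in (A2) for $g_i$. For a \emph{type} $\tau=(a,b)\in[5]^2$ put $\Psi_\tau(y,\tilde y)=\diag(\varphi_{i,a}(y_i)\varphi_{i,b}(\tilde y_i))$.

\begin{lem}\label{lem:types}
Let $\tau_1,\dots,\tau_t$ be distinct types, and let $I_1,\dots,I_t\subset[n]$ be disjoint with $\sum_a|I_a|\le n-r$. Let $C_a(u,\tilde u)\in\R^{n\times|I_a|}$ be continuous, with $(C_a)_{I_a}$ invertible for a.e.\ $(u,\tilde u)$. Then
\[
\bigl(\Psi_{\tau_1}C_1\,|\dots|\,\Psi_{\tau_t}C_t\bigr),\qquad\text{evaluated at }u=u(y),\ \tilde u=u(\tilde y),
\]
has full column rank for a.e.\ $(y,\tilde y)$.
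\end{lem}

\begin{proof}
Let $I=\bigcup_aI_a$. By Laplace expansion, the minor with rows $I$ equals
\[
\sum_{(J_1,\dots,J_t)}\pm\prod_a\det(C_a)_{J_a}\ \prod_a\prod_{i\in J_a}(\Psi_{\tau_a})_{ii},
\]
where the sum is over ordered partitions of $I$ with $|J_a|=|I_a|$. By Fubini's theorem, the tensor product of essentially independent families in separate variables is essentially independent. The types are distinct, so different partitions give different members of such a product family in the variables $(y_I,\tilde y_I)$. Their coefficients depend only on $(u,\tilde u)$, and that of $(I_1,\dots,I_t)$ is nonzero a.e. The minor is thus nonzero for a.e.\ $(u,\tilde u,y_I,\tilde y_I)$. Now apply \eqref{eq:free} to $y$ and $\tilde y$.
\end{proof}

\begin{lem}\label{lem:generic}
Let $n>7r$, and let $N\ge N(n,r)$ be odd. For a.e.\ $(y^{(1)},\dots,y^{(N)})$, the matrices in \eqref{eq:chain} at these points satisfy (C1)--(C4).
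\end{lem}

\begin{proof}
The Hessian $\nabla^2\Phi$ is invertible a.e., so $\nabla\Phi$ is nonsingular. The rows of $B$ are nonzero, so $\psi_i\ne0$ a.e. With (A2) and \eqref{eq:free}, this gives (C1).

For (C4), fix $y^{(1)}$ satisfying (C1), and let $i\ne i'$. Given $y_{i'}$ and $u$ with $\psi_i(u)\ne0$, equality of the entries $i$ and $i'$ prescribes the value of $g_i''(y_i)$. By (A2) this happens only on a null set, and \eqref{eq:free} applies with $I=\{i,i'\}$.

For the other conditions fix $y^{(j)}$ satisfying (C1). For a pair $(k,k')$ write $y=y^{(k)}$ and $\tilde y=y^{(k')}$. We denote types by monomials in
\[
p=g_i'(y_i),\quad q=g_i''(y_i),\quad\tilde p=g_i'(\tilde y_i),\quad\tilde q=g_i''(\tilde y_i).
\]
Each block of $Z=Z_{jkk'}$ has the form $\Psi_\tau C$, where $C$ is $B$ multiplied by a diagonal matrix that depends only on $(u,\tilde u)$ and is invertible a.e. The types are
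\[
\begin{array}{c|cccccc}
\text{block}&D_kG_jB&D_{k'}G_jB&D_jG_kB&D_{k'}G_kB&D_jG_{k'}B&D_kG_{k'}B\\\hline
\text{type}&q&\tilde q&p&p\tilde q&\tilde p&q\tilde p
\end{array}
\]
They are distinct and $6r\le n-r$. Lemma \ref{lem:types}, with any six disjoint sets of size $r$, gives (C2).

\emph{Condition (C3) for $n\ge12r$.} The blocks of $D_kZ$ and of $D_{k'}Z$ have the types
\[
q^2,\ q\tilde q,\ pq,\ pq\tilde q,\ q\tilde p,\ q^2\tilde p
\qquad\text{and}\qquad
q\tilde q,\ \tilde q^2,\ p\tilde q,\ p\tilde q^2,\ \tilde p\tilde q,\ q\tilde p\tilde q.
\]
The only repetition is $q\tilde q$, which belongs to the common block $D_kD_{k'}G_jB$. Since $11r\le n-r$, the eleven different blocks together have full column rank a.e. Hence
\[
\ran(D_kZ)\cap\ran(D_{k'}Z)=\ran(D_kD_{k'}G_jB).
\]
Multiplying by $(D_kD_{k'})^{-1}$ gives (C3), already for a single pair.

\emph{Condition (C3) for $7r<n<12r$.} Let $\mathcal R_t$ be the intersection of the spaces $D_k^{-1}\ran Z_{jkk'}$ over the first $t$ pairs, and let $\Delta_t=\dim\mathcal R_t-r$. Then $\Delta_1\le5r$. Fix the points of the first $t$ pairs, put $s=\min\{\Delta_t,n-7r\}$, and choose a subspace $\mathcal U$ of dimension $r+s$ with $\ran(G_jB)\subset\mathcal U\subset\mathcal R_t$.

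In the matrix $Z$ of the next pair, replace $D_kG_jB$ by $D_k$ times a basis matrix of $\mathcal U$. Take for $I_1$ any $r+s$ independent rows of this basis matrix, and then five further disjoint sets of size $r$. Since $6r+s\le n-r$, Lemma \ref{lem:types} shows that the enlarged matrix has full column rank a.e. It follows that $\mathcal U\cap\mathcal R_{t+1}=\ran(G_jB)$. Both $\mathcal U$ and $\mathcal R_{t+1}$ lie in $\mathcal R_t$, so
\[
\Delta_{t+1}\le\Delta_t-\min\{\Delta_t,n-7r\}.
\]
This inequality defines a measurable event that does not involve $\mathcal U$. By Fubini's theorem it holds for a.e.\ tuple of points. Thus $\Delta_t=0$ for $t=1+\lceil5r/(n-7r)\rceil\le(N-1)/2$.
\end{proof}

\subsection{Passing through all layers: Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each map $Y_\ell$ is nonsingular by \eqref{eq:free}. By Lemma \ref{lem:generic}, for a.e.\ $(x_1,\dots,x_N)$ conditions (C1)--(C4) hold at the points $Y_\ell(x_j)$ for all $\ell\le L-2$. By (A2) we may also assume that the diagonal matrices $\nabla^2F_{L-1}(Y_{L-1}(x_j))$, $j=1,2$, are invertible and that their quotient has distinct entries.

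Run the algorithm on exact Hessians. We claim that before round $\ell$ there are an invertible matrix $A$ and scalars $\gamma_j>0$ with
\[
H_j=\gamma_j\,A\,\nabla^2F_\ell(Y_\ell(x_j))\,A^T,\qquad UA=V_\ell(x_1).
\]
For $\ell=0$ take $A=W_0$. If the claim holds for some $\ell\le L-2$, then Lemma \ref{lem:layer} applies with $(\gamma_jD_j,\gamma_jT_j)$. Part (b) gives $\dist(\hat V_\ell,V_\ell(x_1))=0$. Parts (a) and (c) give the claim for $\ell+1$, because
\[
UQ_1A'=UQ_1Q_1^TAG_1B=V_\ell(x_1)G_1B=V_{\ell+1}(x_1).
\]
After the last round, $H_2H_1^{-1}$ has simple spectrum and the columns of $A$ are its eigenvectors. This proves exact recovery.

Lemma \ref{lem:layer} also shows that every inverse in this run exists, and that each group of lowest eigenvectors spans exactly a kernel. Hence $\kappa<\infty$. Lemma \ref{lem:stab} in the Appendix now gives \eqref{eq:main} with the constant \eqref{eq:K}.
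\end{proof}

\subsection{Optimality of the number of samples}

\begin{prop}\label{prop:lower}
Let $f\in\CF(m_0,\dots,m_{L-1})$, let $g_0'(Y_0(x_1))$ have no zero entry, and put $p=(m_0+m_1)(m_0-1)$. For each neighborhood of $(W_0,W_1)$ there is $\gamma>0$ with the following property. Given fewer than $p$ measurements, each a value or a Hessian entry at a fixed point, there are two networks in the class that agree on all measurements and satisfy
\[
\dist(V_0',V_0'')+\dist\bigl(V_1'(x_1),V_1''(x_1)\bigr)\ge\gamma.
\]
They differ from $f$ only in their first two weight matrices, which lie in the given neighborhood.
\end{prop}

\begin{proof}
Vary the columns of $V_0$ and $V_1(x_1)$ while keeping their lengths. The resulting pairs $(V_0',V_1')$ form a manifold of dimension $p$. Each pair near the original one is realized by
\[
W_0'=V_0',\qquad W_1'=\bigl(V_0'\diag g_0'(V_0'^Tx_1)\bigr)^{-1}V_1'.
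\]
This network is in the class, because (A1) is an open condition and (A2), (A3) do not involve $W_0,W_1$. Take a small $(p-1)$-sphere in a chart around the original pair. The measurements map it continuously into $\R^{p-1}$, so by the Borsuk--Ulam theorem they agree at two antipodal points. Within each of $V_0$ and $V_1(x_1)$ no two columns are parallel. On a small enough sphere, antipodal points therefore have positive distance in the above sense, and compactness gives $\gamma$.
\end{proof}

Two Hessians have $m_0(m_0+1)$ independent entries, which is less than $p$ when $m_1\ge3$ and $m_0\ge4$. So three Hessians are necessary in this case. Since $p\ge m_0^2-1$, the $3(m_0+1)(m_0+2)/2$ queries behind them are optimal among nonadaptive methods up to a factor $3/2+o(1)$.

\section{The span of tensors of weights without bias}

We return to $L=2$ and write $A=W_0$, $B=W_1$, $g=g_0$, $h=g_1$. As in \cite{FKR} we assume $g_i'(0)\ne0$ for all $i$. The space $\CW$ is built from $A$ and $V_1(0)$. Permuting or rescaling the columns of $A$ can be absorbed in $g$ and $B$, and changes neither $V_1(0)$ nor $\CW$.

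\subsection{Moving the entangled weights to the origin}

The origin may be an exceptional point for Theorem \ref{thm:main}. For example, the Hessian of an odd network vanishes there. Two additional gradients resolve this.

\begin{cor}\label{cor:span}
Let $f\in\CF(m_0,m_1)$ with $m_0>7m_1$, and let $N=N(m_0,m_1)$. For a.e.\ $(x_1,\dots,x_N)$ there is $K'<\infty$ such that the queries of Theorem \ref{thm:main} and $2(m_0+1)$ further ones yield $\hat A$, $\hat V$ and $\hat\CW$ with
\[
\dist(\hat A,A)+\dist(\hat V,V_1(0))+\|P_{\hat\CW}-P_{\CW}\|_F\le K'(\epsilon+\eta/\epsilon^2),
\]
whenever $\epsilon+\eta/\epsilon^2\le1/K'$.
\end{cor}

\begin{proof}
First let the data be exact. We may assume $\hat V_0=A$. Then $C=A^{-1}\hat V_1$ equals $\diag(g'(A^Tx_1))B$ up to order and scaling of the columns. Split $[m_0]$ into two sets $I,J$ of size at least $m_1$. Define $y$ by $y_I=0$ and $y_J=(A^Tx_1)_J$, and measure
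\[
\zeta=A^{-1}\nabla f(A^{-T}y)=\diag(g'(y))\,\psi(u(y)).
\]
The vector $\diag(g'(A^Tx_1))\psi(u(y))$ lies in $\ran C$ and agrees with $\zeta$ on $J$. Since $C_J$ is injective, it equals $CC_J^\dagger\zeta_J$. Therefore
\[
\rho_i:=\frac{g_i'(0)}{g_i'(a_i^Tx_1)}=\frac{\zeta_i}{(CC_J^\dagger\zeta_J)_i},\qquad i\in I.
\]
The denominators are nonzero for a.e.\ $x_1$, because $y_J\mapsto u(y)$ is nonsingular and $\psi_i\ne0$ a.e. Exchanging $I$ and $J$ gives the other $\rho_i$. Then $\hat V=A\diag(\rho)C$ has the column directions of $V_1(0)$. Let $\hat\CW$ be spanned by the tensor squares of the columns of $\hat A=\hat V_0$ and $\hat V$.

These tensors are linearly independent. Indeed, a relation among them takes the form $E+CE'C^T=0$ with $E,E'$ diagonal. Its $I\times J$ block is $C_IE'C_J^T=0$, which forces $E'=0$ and then $E=0$. Consequently every step, including the passage to $P_{\hat\CW}$, is a $C^1$ function of its input near the exact data. The result follows from Theorem \ref{thm:main} and the error $\CO(\epsilon+\eta/\epsilon)$ of finite difference gradients.
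\end{proof}

\subsection{Wide second layers}\label{sec:wide}

Call an activation \emph{sigmoidal} if it is real analytic and has finite, distinct limits at $\pm\infty$. For such activations we can allow a much wider second layer, at the price of adaptive queries far from the origin. There the first layer behaves like a layer of threshold units, whose hyperplanes can be found by bisection. This idea goes back to Baum \cite{Ba}, and the attacks in \cite{ADFM} also exploit the asymptotic behavior of the activation.

\begin{thm}\label{thm:wide}
Let $A$ be invertible, let all activations be sigmoidal with $g_i'(0)\ne0$, and assume
\[
m_1\le\binom q2,\qquad q=\lfloor m_0/2\rfloor-2\ge2.
\]
There is a randomized algorithm with the following property for a.e.\ $B\in\R^{m_0\times m_1}$. Almost surely there is $K''<\infty$ such that, for every $\delta=2^{-k}\le1/K''$, it returns $\hat A$, $\hat V$ and $\hat\CW$ with
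\[
\dist(\hat A,A)+\dist(\hat V,V_1(0))+\|P_{\hat\CW}-P_\CW\|_F\le K''\delta.
\]
It uses $\CO(m_0^2k+m_0m_1^2)$ values of $f$, each with error at most $\delta^6$, and a number of operations polynomial in $m_0$ and $k$.
\end{thm}

For $m_0\ge18$ the width condition includes the whole range $m_1\le m_0$ of \cite{FKR}.

\begin{proof}
Call the $2^{m_0}$ vectors $(g_i(\pm\infty))_i$ \emph{corners}. Almost every $B$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The values $1^Th(B^Tz)$ at the corners $z$ are distinct.
\item All entries are nonzero, and for $i\ne i'$ the ratios $b_{i'l}/b_{il}$, $l\in[m_1]$, are distinct.
\item For any $m_1$ distinct two-element sets $S\subset[m_0]$, the matrix $(\prod_{i\in S}b_{il})_{S,l}$ is invertible.
\end{enumerate}
Each property excludes the zeros of finitely many analytic functions of $B$, so it suffices that none of them vanishes identically. This is clear for (ii). For (iii) it follows from the linear independence of distinct monomials. If (i) failed identically for corners $z\ne z'$, then $h_1(b^Tz)=h_1(b^Tz')$ for all $b$. Thus $h_1(ct)=h_1(c't)$ for all $t$ and some $c\ne c'$. If $|c|\ne|c'|$, iteration shows that $h_1$ is constant. Otherwise $h_1$ is even. Both cases contradict its distinct limits.

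\emph{The first layer.} Draw independent standard Gaussian vectors $p_0,w$, and put $p_s=p_0+\delta e_s$ for $s\in[m_0]$. The line $t\mapsto p_s+tw$ crosses $a_i^\perp$ at $t_{is}=-a_i^Tp_s/a_i^Tw$. For each $s=0,\dots,m_0$ consider
\[
\phi_s(t)=f\bigl(\delta^{-4}(p_s+tw)\bigr).
\]
Start from $[-1/\delta,1/\delta]$ and repeat the following $3k+1$ times: halve all current intervals, and keep the $m_0$ halves over which $\phi_s$ has the largest absolute increment (all of them if there are fewer). All endpoints lie in the grid $\delta^2\mathbb Z$, and the final intervals have length $\delta^2$.

Given $w$, each $t_{is}$ is Gaussian with variance independent of $\delta$. It lies within $\delta^3$ of the grid with probability $\CO(\delta)$. By the Borel--Cantelli lemma, almost surely this happens for only finitely many $k$. For all other $k$, the $i$-th preactivation at every grid point has modulus at least $|a_i^Tw|/\delta$.

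Let $\gamma>0$ be the smallest gap between the values in (i). For small $\delta$, each measured value is within less than $\gamma/4$ of the value at the corner given by the signs of the preactivations. The absolute increment over an interval is then larger than $\gamma/2$ if it contains a crossing, and smaller than $\gamma/2$ otherwise. At most $m_0$ intervals contain crossings, so none of these is discarded.

Almost surely the $t_{i0}$ are distinct. For small $\delta$ the crossings therefore lie in the initial interval, end up in separate intervals, and appear in the same order on all lines. We learn each $t_{is}$ to within $\delta^2$. Since
\[
(t_{i0}-t_{is})/\delta=a_i^Te_s/a_i^Tw,
\]
we obtain $\hat A$ with unit columns and $\dist(\hat A,A)=\CO(\delta)$.

\emph{The second layer.} Suppose first that $\hat A=A$. Put $F(y)=f(A^{-T}y)$ and $C=(c_{il})=\diag(g'(0))B$, and draw a Gaussian number $t$. For each $i\ge3$ choose an index $\iota\notin\{1,2,i\}$ and disjoint sets $I,J$ of size $q$ that avoid $\{1,2,i,\iota\}$. Choose $m_1$ two-element sets $S\subset I$ and $m_1$ two-element sets $S'\subset J$. For $a\in\{1,2,i\}$ form the matrix of mixed fifth derivatives
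\[
M_a=\bigl(\partial_a\partial_S\partial_{S'}F(te_\iota)\bigr)_{S,S'}.
\]
The five indices are distinct and differ from $\iota$. The chain rule therefore gives
\[
M_a=X\diag(\sigma_lc_{al})X'^T,\qquad \sigma_l=h_l^{(5)}\bigl(b_l^Tg(te_\iota)\bigr),
\]
with $X=(\prod_{s\in S}c_{sl})_{S,l}$ and $X'=(\prod_{s\in S'}c_{sl})_{S',l}$. Both are invertible by (iii). Almost surely $\sigma_l\ne0$, because $h_l$ is analytic and not a polynomial, and its argument is a nonconstant analytic function of $t$. Hence
\[
M_aM_1^{-1}=X\diag(c_{al}/c_{1l})X^{-1}.
\]
For $a=2$ the eigenvalues are distinct by (ii) and do not depend on $i$, so they label the neurons consistently. In the corresponding eigenbasis, $M_iM_1^{-1}$ has the diagonal $(c_{il}/c_{1l})_l$. This gives the columns of $C$ up to scale, and hence those of $V_1(0)=AC$.

Now use $\hat A$ in place of $A$, and forward differences of step $\delta$, which take $32$ values per entry. The matrices $M_a$ change by $\CO(\delta)$, including the noise. Inversion and diagonalization with simple spectrum are locally Lipschitz, so $\dist(\hat V,V_1(0))=\CO(\delta)$. Finally, the tensors spanning $\CW$ are independent: in a relation $E+CE'C^T=0$ with $E,E'$ diagonal, the off-diagonal entries and (iii) force $E'=0$. So the span $\hat\CW$ of the estimated tensors also has error $\CO(\delta)$.
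\end{proof}

\section{Open problems}\label{sec:open}

The preceding results remove the bias and settle the attribution to layers for the stated architectures. Three questions remain.

(i) We have no a priori bound on $\kappa$, $K'$ or $K''$, and we have not tested the algorithms numerically. The finite precision lower bounds of \cite{GT2} suggest caution about worst-case estimates. A polynomial bound for random weights at fixed depth would be the natural next result.

(ii) The kernel \eqref{eq:ker} is generically trivial when $n\le6r$. We do not know an efficient local method for layers of comparable width, and Theorem \ref{thm:wide} covers only two hidden layers.

(iii) To reconstruct $f$ one must also find the activations. Finitely many Hessians cannot determine arbitrary unknown functions, and the optimal sample complexity of this step is open. For $\tanh$ networks no further samples are needed, as we show next.

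\section{Reconstruction of an entire $\tanh$ network}

A $\tanh$ network has the activations $\tanh(\cdot+\theta_{\ell,i})$ followed by an affine output map. Its parameters can be determined only up to permutations and sign changes of neurons. Logistic networks are $\tanh$ networks after an affine change of parameters.

\begin{cor}\label{cor:tanh}
Let $f$ be a $\tanh$ network with arbitrary biases, nonzero output weights, and weight matrices satisfying (A1). Let the widths and $N$ be as in Theorem \ref{thm:main}. For a.e.\ $(x_1,\dots,x_N)$, the $N(m_0+1)(m_0+2)/2$ queries of that theorem give all parameters, up to the symmetries, with error $\CO(\epsilon+\eta/\epsilon^2)$ as this quantity tends to zero. The same rate holds for the uniform error on each bounded set. Beyond linear algebra, the method solves one monotone scalar equation per neuron.
\end{cor}

\begin{proof}
Theorem \ref{thm:main} applies by Lemma \ref{lem:analytic}. Normalize the columns of all $W_\ell$ to unit length. The activations become $\tanh(\lambda t+\theta)$ with $\lambda>0$, with an additional output weight and constant in the last layer. Since $\tanh$ is odd, either sign of each column is admissible, after changing the signs of the neuron's bias and outgoing weights.

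Let the data be exact, and suppose that the layers below $\ell$ are known. Then $\hat V_\ell$ determines $W_\ell$, because $V_{\ell-1}(x_1)\diag(g'_{\ell-1}(Y_{\ell-1}(x_1)))$ is known and injective. For $\ell=0$ we have $W_0=\hat V_0$. So $Y_\ell(x_1)$ and $Y_\ell(x_2)$ are known. Solving \eqref{eq:chain} through the lower layers, where $GB$ is injective, gives the gradient and the Hessian $H$ of $F_\ell$ at both points.

For $\ell\le L-2$, the diagonal term of $H$ is given by a classical identity of factor analysis \cite{Al}. For disjoint sets $I,J$ of size $m_{\ell+1}$ not containing $i$, substitution of \eqref{eq:chain} shows that
\[
D_{ii}=H_{ii}-H_{iJ}H_{IJ}^{-1}H_{Ii},
\]
where double subscripts select rows and columns. For $\ell=L-1$ put $D=H$. Fix a neuron $i$, and let $t_j$ be the $i$-th entry of $Y_\ell(x_j)$. At the two points we can compute
\[
\xi_j=-\frac{D_{ii}}{2\,\partial_iF_\ell}=-\frac{g_{\ell,i}''(t_j)}{2g_{\ell,i}'(t_j)}=\lambda\tanh(\lambda t_j+\theta),\qquad j=1,2.
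\]
For a.e.\ choice of points the denominators are nonzero and $t_1\ne t_2$. The function $\xi(t)=\lambda\tanh(\lambda t+\theta)$ satisfies $\xi'=\lambda^2-\xi^2$. Hence $\xi_1\ne\xi_2$ and
\[
t_2-t_1=\int_{\xi_1}^{\xi_2}\frac{d\xi}{\lambda^2-\xi^2}.
\]
On $\lambda>\max_j|\xi_j|$ the right side has a nonvanishing derivative in $\lambda$. This determines $\lambda$, and then $\theta=\operatorname{artanh}(\xi_1/\lambda)-\lambda t_1$, which completes the induction. The output weights follow from $\nabla F_{L-1}$, and the output bias from $f(x_1)$.

Every step is $C^1$ near the exact data; for $\lambda$ this is the implicit function theorem. The parameter error thus follows from \eqref{eq:main} and \eqref{eq:fd}. On bounded sets, $f$ depends on its parameters in a locally Lipschitz way, which gives the uniform bound.
\end{proof}

For $N=3$ this takes fewer than the $2P+1$ samples of \cite{GT}, since $P\ge m_0(m_0+1)$ and $m_0\ge12$, and it needs no initial guess. In exchange, the widths are restricted and the exceptional set of sampling points depends on the network.

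\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:analytic}}

\begin{proof}
Let $g$ be nonconstant, bounded and analytic, and put $s=g''$. Then $s\not\equiv0$. Moreover $s$ is not monotone, since otherwise it would stay away from zero on a half-line and $g$ would be unbounded.

If (A2) fails, analyticity gives a nontrivial identity
\[
(c_1+c_2s)\,g'=c_3+c_4s+c_5s^2.
\]
As $s$ is nonconstant, $(c_1,c_2)\ne0$. So $g'=\varrho(s)$ for a rational function $\varrho$. In lowest terms, $\varrho$ has no pole on the range of $s$, because $g'$ is continuous. Differentiation gives $s=\varrho'(s)s'$. Since $s$ is not monotone, $s'(t_0)=0$ for some $t_0$. Then $s$ vanishes at $t_0$ to some finite order $k\ge2$. If $\varrho'$ vanishes to order $\mu\ge0$ at $0$, comparing orders gives $k=k\mu+k-1$. Thus $k\mu=1$, which is impossible. This proves (A2).

Next, $g$ has a point where $g''=0$ and $g'\ne0$. Otherwise $|g'|$ would be strictly monotone on each component of $\{g'\ne0\}$. Such a component would be unbounded in the direction in which $|g'|$ increases, and $g$ would be unbounded.

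We prove by descending induction that $\nabla^2F_\ell$ is invertible a.e. For $\ell=L-1$ this follows from $g''\not\equiv0$. For the induction step use the notation \eqref{eq:chain}. Fix a set $J$ of $r$ coordinates, and choose $y_i$, $i\in J$, with $g_i''(y_i)=0\ne g_i'(y_i)$. Since $n-r\ge r$, the map from the remaining coordinates to $u$ is nonsingular. By the induction hypothesis, $\nabla^2\Phi$ is invertible and all $\psi_i$ are nonzero a.e. So we can choose the remaining coordinates to make $G$ and $T$ invertible and $D_{ii}\ne0$ for $i\notin J$.

Suppose that $(D+GBTB^TG)z=0$. The rows in $J$ give $B^TGz=0$. Then $Dz=0$, so $z$ is supported on $J$. As $B_J$ is invertible, $z=0$. The analytic function $\det\nabla^2F_\ell$ is thus nonzero at one point, and hence a.e.
\end{proof}

\subsection{Additional proof for Section \ref{sec:main}}

\begin{lem}\label{lem:stab}
At the points chosen in the proof of Theorem \ref{thm:main}, let $K$ be as in \eqref{eq:K} with $c$ large enough. A symmetric perturbation of size $\delta\le1/K$ of the exact Hessians changes each output of Algorithm \ref{alg} by at most $K\delta$ in $\dist$.
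\end{lem}

\begin{proof}
The output, up to order and signs of columns, does not depend on the choice of orthonormal bases $Q_j$, on the sign of $\omega$, or on the order and signs of the columns of $\hat A$. In particular, replacing $Q_1$ by $Q_1O$ with $O$ orthogonal conjugates the next input by $O$, and the update of $U$ undoes this. We may therefore make these choices in the perturbed run as close as possible to those in the exact run.

Let $\Gamma=(m_0N\kappa)^{c'}$ with a large absolute constant $c'$. We check that each operation turns an input error $e\le1/\Gamma$ into an output error at most $\Gamma e$. This is immediate for extracting blocks, for sums of at most $N$ terms, and for ordinary and entrywise products. For inverses it follows from the Neumann series. Two spectral operations remain; see \cite{SS} for the perturbation facts we use.

First, let $\Omega\succeq0$ have a kernel of dimension $k$ and all other eigenvalues at least $1/\kappa$. Let $\hat Q$ hold the $k$ lowest orthonormal eigenvectors of a symmetric matrix within distance $e$ of $\Omega$. By Weyl's inequality their eigenvalues have modulus at most $e$. So $\|\Omega\hat Q\|\le2e$, and $\|(\Id-P_{\ker\Omega})\hat Q\|\le2\kappa e$. The projections, and suitably chosen orthonormal bases, therefore differ by $\CO(\kappa e)$. This covers steps (1), (2) and (5).

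Second, let $\hat A\Sigma\hat A^{-1}$ be one of the exact diagonalizations, so $\Sigma$ is real diagonal with gaps at least $1/\kappa$. In the basis $\hat A$ the perturbed matrix is $\Sigma+E$ with $\|E\|\le\kappa^2e\le1/(4\kappa)$. By the Bauer--Fike theorem and continuity, each closed disc of radius $\|E\|$ about an entry $\Sigma_{ii}$ contains exactly one eigenvalue $\hat\sigma$. It is real, since nonreal eigenvalues come in conjugate pairs. A unit eigenvector $z$ satisfies $\|(\Sigma-\hat\sigma\Id)z\|\le\|E\|$, so its part outside coordinate $i$ has norm at most $2\kappa\|E\|$. Multiplying by $\hat A$ and normalizing costs a further factor $\CO(\kappa)$.

In each round, every chain of dependent operations has length bounded by an absolute constant. The total amplification is thus at most $\Gamma^{c''L}$ for an absolute constant $c''$. For $c$ large enough, $\delta\le1/K$ keeps all intermediate errors below $1/\Gamma$, and the claim follows.
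\end{proof}

\end{document}
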